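# An elementary proof of a proximity bound for random integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider integer programs with constraints $Ax=b$, $x\ge 0$, where $A\in\mathbb Z^{m\times n}$, $m<n$, has coprime maximal minors. Let $A$ be uniformly random, up to unimodular row operations, subject to $\Delta(A)=\sqrt{\det AA^\top}\le T$, and let $b$ range over the right-hand sides lying sufficiently deep in the cone of a basis. Celaya and Henk proved that, for large $T$, the worst distance from the corresponding vertex to a feasible integer point exceeds $t\,\Delta(A)^{1/(n-m)}$ with probability $O(t^{-2/3})$. We give a short counting proof that uses neither Schmidt's equidistribution theorem nor any measure on the Grassmannian. It yields the stronger bound $O(t^{-1})$ for all $T\ge1$ and $t>0$, with a constant depending only on $n$.

**Mathematics Subject Classification** 11H06 · 52C07 · 90C10

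## 1 Introduction

Let $A\in\mathbb Z^{m\times n}$ have rank $m<n$, and consider the linear program

$$\max\ c^\top x\ :\quad Ax=b,\quad x\ge 0. \tag{1}$$

If (1) has a feasible integer point, one may ask how close to an optimal vertex such a point can be found. The integer point is not required to be optimal. Put $d=n-m$ and $\Delta(A)=\sqrt{\det AA^\top}$. In the worst case the distance is of order $\Delta(A)$.

Celaya and Henk [5] showed that $\Delta(A)^{1/d}$ suffices for most matrices and for suitably restricted $b$. In their model, $A$ has coprime maximal minors, satisfies $\Delta(A)\le T$, and is drawn uniformly up to unimodular row operations. They write $\operatorname{dist}^*(A)$ for the worst Euclidean distance over all bases and all $b$ deep enough in the cone of the basis. Section 2.2 gives the definition, with one misprint corrected. For large $T$ and all $t>1$, their bound is

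$$\mathbf P\left(\operatorname{dist}^*(A)>t\,\Delta(A)^{1/d}\right)\ll t^{-2/3}. \tag{2}$$

Throughout, the constants implied by $\ll$ and $\gg$ depend only on $n$. Inequality (2) is a corollary of their main theorem, which makes the same assertion for a random rank $d$ sublattice of $\mathbb Z^n$, not necessarily primitive.

We prove both statements by elementary counting, with $t^{-1}$ in place of $t^{-2/3}$ and for every $T\ge1$. The tools are Cramer's rule, the Hermite normal form, dual lattices and the volume of a Voronoi region. The problem posed in [5] of removing the restriction on $b$ is not addressed here.

### 1.1 Related work

Deterministic proximity bounds go back to Cook et al. [6]. An asymptotically tight Euclidean bound in terms of $\Delta(A)$ is given by Aliev, Averkov, Jones and Oertel [1]. Other random models concern knapsacks [3], random right-hand sides [10] and Gaussian data [4].

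The present model comes from Aliev and Henk [2], who bounded the average diagonal Frobenius number by way of the covering radius. Both [2] and [5] rest on Schmidt's theorem [12] on the distribution of sublattices. To apply it, Celaya and Henk prove that certain subsets of the Grassmannian are Jordan measurable, and compute their measure through Gaussian matrices and the Cauchy distribution. They then pass from successive minima to the covering radius using Minkowski's second theorem and Jarník's inequality. We know of no other proof of their theorem.

Several of our ingredients have earlier sources.

- The deterministic estimate in Lemma 5 is the argument of [5, Lemma 3]. We include its proof.
- The parameter $\kappa$ below is the circuit imbalance measure. Its behaviour under pivoting is known [7, Proposition 3.1].
- Kim [9] counts sublattices by projecting them and describing the fibres with dual lattices. We use the same kind of parametrization.
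- Controlling a random covering radius by counting short vectors is a standard device; see, for example, [8].
- The order $T^n$ of the number of lattices is due to Schmidt [11]. For primitive lattices, the boundedness of the mean normalized covering radius is implicit in [2]. We prove the versions we need directly.

Our contribution is the partition into cells described next, and its use together with a pivot in place of equidistribution.

### 1.2 Outline of proof

The distance is at most a constant times $\mu\kappa$. Here $\mu$ is the covering radius of the lattice, and $\kappa$ is the largest absolute entry of the matrices $A_\sigma^{-1}A$ over all bases $\sigma$.

We write each lattice as the graph of a matrix $M$ over a sublattice $\Gamma\subseteq\mathbb Z^d$. Fixing $\Gamma$ and the integer parts of the entries of $M$ defines a *cell*. Within a cell, the determinant and the covering radius vary only by bounded factors. This reduces the average of $\mu/\Delta^{1/d}$ to a count of Hermite normal forms (Sect. 3).

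A cell is also a finite group, so each entry of $M$ runs uniformly over an arithmetic progression. Small nonzero entries are therefore rare in every cell. A single pivot turns a large entry into a small nonzero one, and this controls $\kappa$ (Sect. 4). Because the estimate holds cell by cell, we can bound the product $\mu\kappa$ directly, which accounts for the better exponent.

## 2 Main result and notation

### 2.1 Notation

Fix integers $d,m\ge1$ and let $n=d+m$. We write $\|\cdot\|$ for the Euclidean norm. A lattice $\Lambda$ of rank $d$ has linear span $\Lambda_{\mathbb R}$ and determinant $\Delta(\Lambda)$. Its covering radius $\mu(\Lambda)$ is the largest distance from a point of $\Lambda_{\mathbb R}$ to $\Lambda$. We set

$$\rho(\Lambda):=\mu(\Lambda)/\Delta(\Lambda)^{1/d}.$$

Let $G(T)$ be the set of rank $d$ sublattices of $\mathbb Z^n$ with determinant at most $T$.

Given a rank $d$ sublattice $\Lambda\subseteq\mathbb Z^n$, choose an $m\times n$ matrix $A$ with kernel $\Lambda_{\mathbb R}$. An $m$-subset $\sigma\subseteq[n]$ is a *basis* if the column submatrix $A_\sigma$ is invertible. In that case, with $\bar\sigma=[n]\setminus\sigma$,

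$$\Lambda_{\mathbb R}=\{x: x_\sigma=M^\sigma x_{\bar\sigma}\},\qquad\text{where } M^\sigma:=-A_\sigma^{-1}A_{\bar\sigma}.$$

The bases and the matrices $M^\sigma$ depend only on $\Lambda$. For $i\in\sigma$ and $j\in\bar\sigma$, Cramer's rule gives

$$|M^\sigma_{ij}|=\frac{|\det A_{\sigma-i+j}|}{|\det A_\sigma|}. \tag{3}$$

Let $\kappa(\Lambda)$ be the maximum of $1$ and all the numbers $|M^\sigma_{ij}|$, over all bases $\sigma$.

### 2.2 Definition of $\operatorname{dist}^*(\Lambda)$

The following definitions are those of [5]. Let $\mu=\mu(\Lambda)$, and define $w\in[0,1]^n$ by

$$w_i:=\max\{x_i: x\in\Lambda_{\mathbb R},\ \|x\|\le1\}.$$

For a basis $\sigma$, let $\mathcal S^*_\sigma(\Lambda)$ consist of the nonnegative vectors $x\in\Lambda_{\mathbb R}+\mathbb Z^n_{\ge0}$ with $x_{\bar\sigma}=0$ and

$$x_\sigma\ge\mu\left(w_\sigma+A_\sigma^{-1}A_{\bar\sigma}w_{\bar\sigma}\right). \tag{4}$$

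Then

$$\operatorname{dist}^*(\Lambda):=\max_\sigma\ \sup_{x^*\in\mathcal S^*_\sigma(\Lambda)}\ \max_{g\in(\Lambda_{\mathbb R}+x^*)\cap\mathbb Z^n}\ \min_{z\in(\Lambda+g)\cap\mathbb R^n_{\ge0}}\|x^*-z\|. \tag{5}$$

For an integer matrix $A$ of rank $m$, put $\operatorname{dist}^*(A):=\operatorname{dist}^*(\ker A\cap\mathbb Z^n)$. In this case the inner minimum is the distance from the vertex $x^*$ to the nearest feasible integer point of (1), with $b=Ax^*$.

**Remark 1.** As printed in [5], condition (4) has the factor $\mu$ on the first summand only. This is a misprint: the ball constructed in the proof of [5, Lemma 3] lies in the nonnegative orthant exactly when (4) holds. The theorem also needs the correction. For coprime $a,b>0$, take $\Lambda=6\mathbb Z\,(a,-b)$ and $x^*=(4a,0)$. The printed condition $4a\ge 3a+a/\sqrt{a^2+b^2}$ holds. Yet the line $\Lambda_{\mathbb R}+x^*$ contains six integral cosets of $\Lambda$ and only five nonnegative integer points. So a minimum in (5) would be over the empty set for a positive proportion of all lattices.

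### 2.3 Main result

**Theorem 1.** *Let $T\ge1$, and let $\Lambda$ be uniformly distributed on $G(T)$. For every $t>0$,*

$$\mathbf P\left(\operatorname{dist}^*(\Lambda)>t\,\Delta(\Lambda)^{1/d}\right)\ll t^{-1}.$$

Since $t^{-1}<t^{-2/3}$ for $t>1$, this contains [5, Theorem 1]. The matrix version, which contains (2), is as follows.

**Corollary 1.** *Let $T\ge1$. Among the matrices in $\mathbb Z^{m\times n}$ whose maximal minors have greatest common divisor $1$ and which satisfy $\Delta(A)\le T$, choose $A$ uniformly up to left multiplication by $\mathrm{GL}_m(\mathbb Z)$. For every $t>0$,*

$$\mathbf P\left(\operatorname{dist}^*(A)>t\,\Delta(A)^{1/d}\right)\ll t^{-1}.$$

## 3 Geometry of numbers and the average covering radius

### 3.1 Sublattices of $\mathbb Z^d$

We begin with two classical inequalities.

**Lemma 1.** *Let $\Gamma\subset\mathbb R^d$ be a lattice of rank $d$ and determinant $D$, and let $v$ be a shortest nonzero vector of $\Gamma$. Then $\|v\|\ll D^{1/d}$ and $\mu(\Gamma)\ll D\,\|v\|^{1-d}$.*

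*Proof.* The Voronoi region of the origin is convex and has volume $D$. It contains the ball of radius $\|v\|/2$ about the origin, which gives the first inequality. It also contains a point $p$ with $\|p\|=\mu(\Gamma)$. Hence it contains the cone with apex $p$ over the section of that ball by $p^\perp$. This cone has volume $\gg\mu(\Gamma)\|v\|^{d-1}$. ∎

Next we recall the Hermite normal form [13, Chapter 4]. Every finite-index sublattice of $\mathbb Z^d$ is generated by the columns of a unique upper triangular integer matrix with positive diagonal $h_1,\dots,h_d$ whose off-diagonal entries in row $k$ lie in $[0,h_k)$. Its determinant is $h_1\cdots h_d$. The number of sublattices with a given diagonal is

$$h_1^{d-1}h_2^{d-2}\cdots h_{d-1}. \tag{6}$$

**Lemma 2.** *For $T\ge1$, the rank $d$ sublattices $\Gamma\subseteq\mathbb Z^d$ satisfy*

$$\sum_{\Delta(\Gamma)\le T}\mu(\Gamma)\ll T^{d+1/d}.$$

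*Proof.* Fix a nonzero $v\in\mathbb Z^d$. We claim that $\ll T^{d-1}$ of the lattices in the sum satisfy $\Gamma\cap\mathbb Rv=\mathbb Zv$. This is clear for $d=1$, so let $d\ge2$. After a unimodular change of coordinates, $v=he_1$ with $h\ge1$, and the condition says that $h_1=h$. Sum (6) over $h_2$ first, using $\sum_{h_2\le X}h_2^{d-2}\le X^{d-1}$. The count is then at most

$$\sum_{h_3,\dots,h_d\ge1}h^{d-1}\left(\frac{T}{h\,h_3\cdots h_d}\right)^{d-1}\prod_{k=3}^dh_k^{d-k}
=T^{d-1}\prod_{k=3}^d\zeta(k-1),$$

which proves the claim.

A shortest nonzero vector $v$ of $\Gamma$ satisfies $\Gamma\cap\mathbb Rv=\mathbb Zv$. Grouping the lattices by such a vector and applying Lemma 1, we obtain

$$\sum_{\Delta(\Gamma)\le T}\mu(\Gamma)\ \ll\sum_{0<\|v\|\ll T^{1/d}}T^{d-1}\cdot T\,\|v\|^{1-d}\ \ll\ T^{d+1/d}.$$

The last step holds because $\ll k^{d-1}$ integer vectors have maximum norm $k$. ∎

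### 3.2 Cells

Fix an $m$-subset $\sigma\subseteq[n]$, and write points of $\mathbb R^n$ as pairs $(x_{\bar\sigma},x_\sigma)\in\mathbb R^d\times\mathbb R^m$. A rank $d$ sublattice of $\mathbb Z^n$ having $\sigma$ as a basis is a graph

$$\Lambda(\Gamma,M):=\{(y,My):y\in\Gamma\},$$

where $\Gamma\subseteq\mathbb Z^d$ is its projection and $M=M^\sigma$. The graph is integral exactly when the rows of $M$ lie in the dual lattice

$$\Gamma^*=\{r\in\mathbb R^d:r^\top y\in\mathbb Z\text{ for all }y\in\Gamma\}.$$

So these sublattices correspond bijectively to the pairs $(\Gamma,M)$ in which $\Gamma$ has finite index in $\mathbb Z^d$ and $M$ has rows in $\Gamma^*$.

**Definition 1.** A *$\sigma$-cell* is the set of lattices $\Lambda(\Gamma,M)$ obtained by prescribing $\Gamma$ and all the integer parts $\lfloor M_{ij}\rfloor$.

The lattice $\Gamma^*$ contains $\mathbb Z^d$ with index $\Delta(\Gamma)$. Reducing $M$ modulo $1$ therefore identifies each cell over $\Gamma$ with the group $(\Gamma^*/\mathbb Z^d)^m$. In particular, such a cell has exactly $\Delta(\Gamma)^m$ members.

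**Lemma 3.** *Let $\Lambda=\Lambda(\Gamma,M)$ and $\Lambda'=\Lambda(\Gamma,M')$, where all entries of $M'-M$ lie in $[-1,1]$. Then $\Delta(\Lambda')\le n^d\Delta(\Lambda)$ and $\rho(\Lambda')\le n^2\rho(\Lambda)$.*

*Proof.* We have $\|(M'-M)y\|\le\sqrt{md}\,\|y\|\le(n-1)\|y\|$. So the linear map $(y,My)\mapsto(y,M'y)$, which carries $\Lambda$ onto $\Lambda'$, stretches lengths by a factor of at most $n$. Hence $\mu(\Lambda')\le n\mu(\Lambda)$ and $\Delta(\Lambda')\le n^d\Delta(\Lambda)$. By symmetry, also $\Delta(\Lambda)\le n^d\Delta(\Lambda')$. ∎

The lemma applies to any two members of a cell. When the entries of $M$ lie in $[-1,1]$, it also compares $\Lambda(\Gamma,M)$, in both directions, with $\Lambda(\Gamma,0)$, which is an isometric copy of $\Gamma$.

**Proposition 1.** *For $T\ge1$ we have $|G(T)|\gg T^n$ and $\sum_{\Lambda\in G(T)}\rho(\Lambda)\ll T^n$.*

*Proof.* Fix $\sigma$ and a positive integer $D\le T/n^d$. By (6), there are $D^{d-1}$ lattices $\Gamma$ with diagonal $(D,1,\dots,1)$. Over each of them, the cell with all $\lfloor M_{ij}\rfloor=0$ has $D^m$ members, and these lie in $G(T)$ by Lemma 3. Thus, for $T\ge n^d$,

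$$|G(T)|\ge\sum_{D\le T/n^d}D^{n-1}\gg T^n. \tag{7}$$

For $1\le T<n^d$ it suffices that $G(T)$ contains $\mathbb Z^d\times\{0\}$.

For the second bound, given $\Lambda\in G(T)$, choose $\sigma$ maximizing $|\det A_\sigma|$ and write $\Lambda=\Lambda(\Gamma,M)$. By (3), the entries of $M$ lie in $[-1,1]$. Lemma 3 gives $\Delta(\Gamma)\le n^dT$ and $\rho(\Lambda)\le n^2\rho(\Gamma)$. For given $\sigma$ and $\Gamma$, these lattices lie in at most $3^{md}$ cells, each of size $\Delta(\Gamma)^m$. Since $m\ge1/d$, Lemma 2 yields

$$\sum_{\Lambda\in G(T)}\rho(\Lambda)\ll\sum_{\Delta(\Gamma)\le n^dT}\Delta(\Gamma)^{m-1/d}\mu(\Gamma)\ll T^{m-1/d}\,T^{d+1/d}=T^n.$$

∎

## 4 Cramer's rule ratios in a cell

**Lemma 4.** *Let $\mathcal C$ be a $\sigma$-cell, let $i\in\sigma$ and $j\in\bar\sigma$, and let $\varepsilon>0$. At most $2\varepsilon|\mathcal C|$ members of $\mathcal C$ satisfy $0<|M^\sigma_{ij}|<\varepsilon$.*

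*Proof.* Identify $\mathcal C$ with the group $(\Gamma^*/\mathbb Z^d)^m$. Taking the $(i,j)$ entry is a homomorphism to $\mathbb R/\mathbb Z$. Its image is $\frac1q\mathbb Z/\mathbb Z$ for some integer $q\ge1$, and its fibres have equal size. As $\lfloor M^\sigma_{ij}\rfloor$ is fixed, $M^\sigma_{ij}$ takes $q$ values on $\mathcal C$, each equally often and each a multiple of $1/q$. At most $2\varepsilon q$ nonzero multiples of $1/q$ have absolute value below $\varepsilon$. ∎

**Proposition 2.** *For $T\ge1$ and $s>0$, the number of $\Lambda\in G(T)$ with $\rho(\Lambda)\kappa(\Lambda)>s$ is $\ll T^n/s$.*

*Proof.* Those with $\kappa(\Lambda)=1$ have $\rho(\Lambda)>s$. By Proposition 1, they number $\ll T^n/s$.

For each of the others, $\kappa(\Lambda)=|M^\tau_{ji}|$ for some basis $\tau$ and some $j\in\tau$, $i\notin\tau$. By (3), $\sigma=\tau-j+i$ is again a basis, and $|M^\sigma_{ij}|=1/\kappa(\Lambda)$. Hence

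$$0<|M^\sigma_{ij}|<\rho(\Lambda)/s. \tag{8}$$

There are $\ll1$ triples $(\sigma,i,j)$, so it suffices to fix one and count the $\Lambda\in G(T)$ that have $\sigma$ as a basis and satisfy (8).

Let $\mathcal C$ be a $\sigma$-cell meeting $G(T)$, and let $r$ be the minimum of $\rho$ on $\mathcal C$. By Lemma 3, $\mathcal C\subseteq G(n^dT)$ and $\rho\le n^2r$ on $\mathcal C$. By Lemma 4 with $\varepsilon=n^2r/s$, the number of members of $\mathcal C$ satisfying (8) is at most

$$\frac{2n^2}{s}\,r\,|\mathcal C|\le\frac{2n^2}{s}\sum_{\Lambda\in\mathcal C}\rho(\Lambda).$$

The $\sigma$-cells are disjoint. Summing over them and applying Proposition 1 to $G(n^dT)$ gives a total of $\ll T^n/s$. ∎

## 5 Proof of the main result

It remains to supply the deterministic estimate, for which we follow [5].

**Lemma 5.** *Every rank $d$ sublattice $\Lambda\subseteq\mathbb Z^n$ satisfies $\operatorname{dist}^*(\Lambda)\le n^2\mu(\Lambda)\kappa(\Lambda)$.*

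*Proof.* Write $\mu=\mu(\Lambda)$ and $\kappa=\kappa(\Lambda)$, and let $\sigma$, $x^*$, $g$ be as in (5). Define $u\in\Lambda_{\mathbb R}$ by $u_{\bar\sigma}=w_{\bar\sigma}$ and $u_\sigma=M^\sigma w_{\bar\sigma}$. Every entry of $u$ is at most $d\kappa$ in absolute value. By (4), the point $p=x^*+\mu u$ satisfies $p\ge\mu w$.

Since $p\in\Lambda_{\mathbb R}+g$, there is a point $z\in\Lambda+g$ with $\|z-p\|\le\mu$. As $p-z\in\Lambda_{\mathbb R}$, the definition of $w$ gives $p-z\le\mu w$, so $z\ge0$. Finally,

$$\|x^*-z\|\le\mu\|u\|+\mu\le\mu\left(\sqrt n\,d\kappa+1\right)\le n^2\mu\kappa.$$

∎

*Proof of Theorem 1.* By Lemma 5, the inequality $\operatorname{dist}^*(\Lambda)>t\,\Delta(\Lambda)^{1/d}$ implies $\rho(\Lambda)\kappa(\Lambda)>t/n^2$. By Proposition 2, this holds for $\ll T^n/t$ members of $G(T)$. By Proposition 1, $|G(T)|\gg T^n$. ∎

*Proof of Corollary 1.* The map $A\mapsto\ker A\cap\mathbb Z^n$ preserves $\Delta$, and it identifies the orbits of matrices with the *primitive* members of $G(T)$, meaning those with $\Lambda=\Lambda_{\mathbb R}\cap\mathbb Z^n$. This correspondence is standard; see [2, Sects. 1–2]. We have just shown that $\ll T^n/t$ members of $G(T)$ have $\operatorname{dist}^*(\Lambda)>t\,\Delta(\Lambda)^{1/d}$. So it suffices to find $\gg T^n$ primitive members.

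For the lattices counted in (7), the group $\mathbb Z^d/\Gamma$ is cyclic of order $D$, and hence so is its dual group $\Gamma^*/\mathbb Z^d$. Keep only those $M$ whose first row generates $\Gamma^*/\mathbb Z^d$. This retains a fraction $\varphi(D)/D$, where $\varphi$ is Euler's function. For such an $M$, if $(y,My)$ is integral, then $y$ has integral inner product with all of $\Gamma^*$, so $y\in\Gamma$. Thus $\Lambda(\Gamma,M)$ is primitive.

Since $\sum_{D\le X}\varphi(D)\sim3X^2/\pi^2$, for $T\ge n^d$ we obtain

$$\sum_{D\le T/n^d}\varphi(D)D^{n-2}\gg T^n$$

primitive lattices. For smaller $T$, the primitive lattice $\mathbb Z^d\times\{0\}$ suffices. ∎
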